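# Sharp Statistical and Computational Thresholds for Clustering Extremes with Pure Variables under Entrywise Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heavy-tailed factor model with pure variables, the groups of variables that become large together can be read from the extremal correlation matrix. We determine what remains possible when each entry of this matrix carries an arbitrary error of size at most $\delta$. Existing guarantees require two loadings above $2\delta$ in every non-pure row and rely on a maximum clique. We show that one loading above $2\delta$ per row suffices to find the number of factors and to partition the variables without false positives, and that this threshold is exact. A polynomial-time algorithm does both when every row has one loading above $4\delta$ or two above $2\delta$. This threshold is exact too: for $\delta\le1/20$, partitioning is NP-hard once equality is allowed. For rows with at most $s\ge9$ non-zero entries and no signal condition, partitioning is polynomial for $\delta<1/(2s+2)$, possible but NP-hard for $1/(2s+2)\le\delta<1/(2s)$, and impossible for $\delta\ge1/(2s)$. When $\delta$ bounds the pre-asymptotic bias, the lower bounds also apply to estimators that use the whole sample.

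**Keywords:** Computational lower bounds, Extremes, Latent model, Lovász number, Variable clustering.

## 1 Introduction

Consider the linear factor model
$$\mathbf X=A\mathbf Z+\mathbf E,$$
where $A$ is a non-negative $d\times K$ loading matrix, $\mathbf Z$ has asymptotically independent components with a common tail of index one, and $\mathbf E$ has a lighter tail. The number $K$ is unknown. Following Boulin (2024), we impose two conditions throughout.

**Condition (i).** Each row of $A$ sums to one.

**Condition (ii).** For each $a\in[K]$, the set $I_a=\{j:A_{ja}=1\}$ of pure variables is non-empty.

The extreme directions of the model are the overlapping clusters $G_a=\{j:A_{ja}>0\}$. Its extremal correlation matrix $\mathcal X(A)$ has entries
$$\chi(i,j)=\sum_{a=1}^KA_{ia}\wedge A_{ja}.\tag{1}$$
We observe a symmetric matrix $\widehat{\mathcal X}$ with unit diagonal such that
$$\max_{i,j}|\hat\chi(i,j)-\chi(i,j)|\le\delta.\tag{2}$$
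For the madogram estimator based on $k$ maxima over blocks of length $m$, Boulin (2024, Section 4) proves under exponential strong mixing that (2) holds with probability at least $1-d^{-c_0}$ for
$$\delta=d_m+c_1\Big(\sqrt{\ln(kd)/k}+\ln k\,\ln\ln k\,\ln(kd)/k\Big).\tag{3}$$
Here $c_0,c_1>0$ are constants, and $d_m$ is the largest bias of a pre-asymptotic extremal correlation. His later guarantees use the data only through (2). They require the following strong signal condition.

**Condition (SSC).** Every non-pure row has two entries larger than $2\delta$.

We ask how far this condition can be weakened, and at what computational cost.

**Outline of the literature.** Pure variables underlie efficient algorithms for non-negative matrix factorisation (Arora et al., 2012) and for factor models with finite variance (Bing et al., 2020). Boulin (2024) brought them to extremes. He locates them through a maximum clique, a problem that is NP-hard in general, and solves it by integer programming or enumeration. Boulin and Bücher (2025, Theorem 3.2 and Remark 3.3) treat threshold exceedances with the same clique step and the same ratio of signal to error.

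If *all* non-zero loadings exceed $2\delta$, thresholding recovers the zero pattern of $\mathcal X(A)$. The neighbourhood test of Kim and Zhou (2023, 2026) then replaces the clique search. That test can fail under (SSC), because small loadings may or may not create edges. Deciding whether a matrix is an extremal correlation matrix at all is NP-complete (Janßen et al., 2023), but this does not concern estimation in a model with pure variables. We know of no earlier polynomial-time guarantee under (SSC), and of no computational lower bound for this clustering problem.

**Our contribution.** We study the task of splitting the variables into $K$ blocks, one inside each $G_a$. Any estimator of $A$ with non-zero rows and no false positives solves it. Suppose that the two largest entries of each non-pure row are at least $\mu\delta$ and $\eta\delta$. Alternatively, suppose only that each row has at most $s$ non-zero entries. We obtain the following complete picture.

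| The task is | Signal conditions, $\delta\le1/20$ | Sparsity alone, $s\ge9$ |
|---|---|---|
| polynomial | $\mu>4$ or $\eta>2$ | $\delta<\frac1{2s+2}$ |
| possible but NP-hard | $2<\mu\le4$ and $\eta\le2$ | $\frac1{2s+2}\le\delta<\frac1{2s}$ |
| impossible | $\mu\le2$ | $\delta\ge\frac1{2s}$ |

The main result is the lower bound in the middle row, Theorem 4. It comes from a single construction at the corner $(\mu,\eta)=(4,2)$. The matching algorithm, analysed in Theorem 3, shows that the clique search is not needed under (SSC). In fact, $K$ is computable in polynomial time throughout the first two rows. The obstacle is the dual problem of graph colouring.

We also find the order of the optimal error for $A$. When $s\ge3$ and $\delta<1/(2s+2)$, it is $\sqrt s\,\delta$ under (SSC) and $s\delta$ without it.

**Notations.** Unless stated otherwise, $0<\delta<1/4$. The inputs $\delta$ and $\widehat{\mathcal X}$ of an algorithm are rational. For $0\le\eta\le\mu$, let $\mathcal A(\mu,\eta)$ be the class of loading matrices, of any size, whose non-pure rows have largest entry at least $\mu\delta$ and second largest entry at least $\eta\delta$. A matrix is *$s$-sparse* if each row has at most $s$ non-zero entries. The loss is
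$$L_2(\hat A,A)=\min_P\max_j\|(\hat AP-A)_{j\cdot}\|_2,$$
where $P$ ranges over permutation matrices. Formula (1) also defines $\mathcal X(B)$ for any non-negative matrix $B$ with unit row sums. We write $\mathbf 1_S$ for the indicator vector of $S$.

## 2 Identifiability

We first ask what (2) determines when computing time is not limited.

**Definition 1.** Let $\mathcal C$ be a partition of $[d]$.

- It is *correct* for $A$ if it has $K$ blocks, which can be labelled so that block $a$ is contained in $G_a$.
- A variable $j$ is *well placed* if its block meets exactly one of the sets $I_a$, and $A_{ja}>0$ for that $a$.

The proportion of variables that are not well placed is denoted by $\mathrm{err}(\mathcal C,A)$.

Thus a block takes its meaning from the pure variables it contains. In a correct partition, every variable is well placed.

Let $H$ be the graph on $[d]$ in which distinct $i,j$ are adjacent when $\hat\chi(i,j)>\delta$. It is the complement of the graph used by Boulin (2024). We need two facts about the Lovász number $\vartheta$ of a graph. First,
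$$\text{size of any independent set}\ \le\ \vartheta\ \le\ \text{size of any cover of the vertices by cliques}\tag{4}$$
(Lovász, 1979). Second, $\vartheta$ can be computed to any fixed additive accuracy in polynomial time (Grötschel et al., 1981). We set $\vartheta=0$ for the graph with no vertex.

**Theorem 1.** *Assume (2), and that every row of $A$ has an entry larger than $2\delta$. Then:*

**(a)** *$K=\vartheta(H)$, so $K$ is computable in polynomial time.*

**(b)** *$H$ has a partition into $K$ cliques, and every such partition is correct. One can be found in time $3^dd^{O(1)}$.*

Call $A$ and $A'$ *confusable* if $\mathcal X(A)$ and $\mathcal X(A')$ differ by at most $2\delta$ in every entry. Their average then satisfies (2) for both.

**Theorem 2.**

**(a)** *Let $s\ge1/(2\delta)$. There are confusable $s$-sparse matrices in $\mathcal A(2,2)$ with different numbers of factors. There are also such matrices with the same pure variables and no common correct partition.*

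**(b)** *Let $2\le s\le1/(2\delta)$. There are confusable matrices with different pure variables, each having the single non-pure row $(1-2(s-1)\delta,2\delta,\dots,2\delta)$. Every estimate has loss at least $(s-1)\delta$ for one of them.*

**(c)** *Let $3\le s<1/(2\delta)$. There are confusable $s$-sparse matrices satisfying (SSC) such that every estimate has loss at least $\sqrt{2(s-2)}\,\delta$ for one of them. A non-negative estimate with unit row sums and no false positives for either matrix has loss at least $\sqrt2\,(s-2)\delta$ for both.*

Part (b) shows that (SSC) cannot be relaxed to a weak inequality if the pure variables themselves are to be recovered.

**Remark 1.** Boulin (2024, Section 4.2) states the bound $4\sqrt s\,\delta$ for an estimator with unit row sums and no false positives. By part (c), these properties cannot all follow from (2) and (SSC) when $s\ge12$. The projection inequality used there needs the true row to be supported on the selected coordinates. The estimator below omits the normalisation and attains $2\sqrt s\,\delta$.

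## 3 Estimation

Since pure variables need not be identifiable, we keep a set of candidates for each factor. Let $H_i$ be the graph obtained from $H$ by deleting $i$ and its neighbours. The procedure has four steps, and each Lovász number is computed to within $1/4$.

**(a)** Let $\hat K$ be the integer nearest to the computed value of $\vartheta(H)$.

**(b)** Let $R$ be the set of indices $i$ for which the computed value of $\vartheta(H_i)$ is at least $\hat K-3/2$.

**(c)** For $i\in R$, form $S_i=\{j\in R:\hat\chi(i,j)>3\delta\}$. Let $\hat R_1,\hat R_2,\dots$ be the distinct sets $S_i$ that are minimal for inclusion.

**(d)** Return
$$\hat A_{ja}=\Big(\min_{i\in\hat R_a}\hat\chi(i,j)-\delta\Big)_+,\qquad \hat G_a=\{j:\hat A_{ja}>0\}.$$

The cost is that of $d+1$ semidefinite programs and $O(d^3)$ further operations. Testing a vertex through the Lovász number of a subgraph is the method of Grötschel et al. (1981) for perfect graphs. Feige and Kilian (2001) use related programs to withstand adversarial edges. Step (c) is close to the test of Kim and Zhou (2023).

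## 4 Statistical guarantees

### 4.1 Guarantees for $\hat K$, the clusters and $\hat A$

The procedure needs only the following weak signal condition.

**Condition (WSC).** Every row has an entry larger than $4\delta$ or two entries larger than $2\delta$.

It is implied by (SSC). It also holds for every $s$-sparse matrix when $\delta<1/(2s+2)$. Indeed, a row whose second largest entry is at most $2\delta$ then has largest entry at least $1-2(s-1)\delta>4\delta$.

**Theorem 3.** *Assume (2) and (WSC), and let $A$ be $s$-sparse. The procedure returns $\hat K=K$ columns. After relabelling them:*

**(a)** *$\{j:A_{ja}>2\delta\}\subseteq\hat G_a\subseteq G_a$ for every $a$. Assigning each variable to any $\hat G_a$ that contains it gives a correct partition.*

**(b)** *$L_2(\hat A,A)\le2\sqrt s\,\delta+2(s-1)\delta$.*

**(c)** *Under (SSC), $\hat R_a=I_a$ for every $a$, and $L_2(\hat A,A)\le2\sqrt s\,\delta$.*

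These statements are deterministic. With $\delta$ as in (3), they hold with probability at least $1-d^{-c_0}$.

### 4.2 A computational lower bound

The gap between Theorems 1 and 3 cannot be closed unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *Fix a rational $\delta\le1/20$. Consider all pairs $(A,\widehat{\mathcal X})$ satisfying (2) in which $A\in\mathcal A(4,2)$ is $(\lceil1/(2\delta)\rceil-1)$-sparse. An algorithm receives $\widehat{\mathcal X}$ and $K$ and returns a partition $\mathcal C$.*

**(a)** *If a deterministic polynomial-time algorithm is correct on all these pairs, then $\mathrm P=\mathrm{NP}$.*

**(b)** *If, for some $\kappa>0$, a randomised polynomial-time algorithm is correct on each pair with probability at least $d^{-\kappa}$, then $\mathrm{NP}=\mathrm{RP}$.*

**(c)** *If, for some $\varepsilon>0$, a randomised polynomial-time algorithm has $\mathbb E\,\mathrm{err}(\mathcal C,A)\le1/16-\varepsilon$ on each pair, then $\mathrm{NP}=\mathrm{RP}$.*

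On the same inputs, the method of Theorem 1 places every variable well.

**Corollary 1.** *The table in Section 1 holds.*

**Remark 2.** In the instances we construct, a maximum clique of Boulin's graph is known explicitly, so knowing one does not help. The reduction for part (a) has linear size. Under the exponential time hypothesis, 3-SAT with $N$ variables and $M$ clauses has no $2^{o(N+M)}$ algorithm (Impagliazzo et al., 2001). The time in Theorem 1(b) then cannot be reduced to $2^{o(d)}$.

### 4.3 Estimators that use the whole sample

The errors in our lower bounds are produced by actual processes. Let $C_m$ be the copula of the block maxima. The pre-asymptotic extremal correlation of Boulin (2024) can be written as
$$\chi_m(i,j)=3-\Big(\int_0^1C_m^{(i,j)}(u,u)\,du\Big)^{-1},\tag{5}$$
and $d_m=\max_{i\ne j}|\chi_m(i,j)-\chi(i,j)|$.

Let $\mathcal P(A,\delta)$ be the set of i.i.d. processes with continuous margins and the following properties:

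- every $C_m$ is positive quadrant dependent;
- $C_m$ converges to the extreme value copula with stable tail dependence function $L_A(\mathbf z)=\sum_a\max_jA_{ja}z_j$;
- $d_m\le\delta$ for every $m\ge1$.

These processes satisfy the sampling assumptions of Boulin (2024).

**Theorem 5.**

**(a)** *Let $A,A'$ be confusable. For every $n$ and $\gamma>0$, there are processes in $\mathcal P(A,\delta)$ and $\mathcal P(A',\delta)$ whose first $n$ observations have laws within $\gamma$ in total variation.*

**(b)** *Parts (b) and (c) of Theorem 4 remain true if $\widehat{\mathcal X}$ is replaced by polynomially many observations from an arbitrary process in $\mathcal P(A,\delta)$, each given to polynomially many digits.*

For these processes, the right-hand side of (3) is at most $\delta+o(1)$ when $k=d\to\infty$. The constants in the upper and lower bounds therefore agree in the sampling model as well.

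## 5 Discussion

The strong signal condition plays several roles. It is exactly what is needed to recover the pure variables, and it separates the rate $\sqrt s\,\delta$ from the rate $s\delta$. It is not needed to find $K$ or a correct partition. For the partition, efficient methods can trade its second large loading for a doubling of the first, and no better trade is available unless $\mathrm P=\mathrm{NP}$.

Our lower bounds concern worst-case errors, which arise in the sampling model through bias. They do not cover exactly max-stable data, where the only error is stochastic. The hard instances also have a number of factors that grows with $d$. We leave open the complexity for bounded $K$, and the best constant in place of $1/16$.

## Appendix A. Proofs of Section 2

We repeatedly use two consequences of (1):
$$\chi(i,j)\ge A_{ia}\wedge A_{ja}\quad\text{for all }a,\qquad\qquad\chi(i,j)=A_{ja}\quad\text{if }i\in I_a.\tag{6}$$
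Put $Q_a=\{j:A_{ja}>2\delta\}$.

**Lemma 1.** *Under (2), each $Q_a$ is a clique of $H$. Every neighbour of a vertex of $I_a$ belongs to $G_a$. In particular, pure variables of different factors are not adjacent.*

*Proof.* For $i,j\in Q_a$, (6) gives $\chi(i,j)>2\delta$, so $\hat\chi(i,j)>\delta$. For $i\in I_a$ and $j\notin G_a$, it gives $\chi(i,j)=0$, so $\hat\chi(i,j)\le\delta$. ∎

*Proof of Theorem 1.* Choose $i_a\in I_a$ for each $a$. By Lemma 1, these $K$ vertices are independent. By hypothesis, the $K$ cliques $Q_a$ cover $[d]$. Part (a) follows from (4).

Removing overlaps between the $Q_a$ gives a partition into $K$ cliques. In any such partition the $i_a$ lie in different blocks, so each block contains exactly one of them. By Lemma 1, the block of $i_a$ lies in $G_a$. A smallest partition into cliques is found by dynamic programming over the $3^d$ pairs of nested subsets of $[d]$. ∎

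From now on, let $q=\lceil1/(2\delta)\rceil$. To *spread* a mass $w\le1$ over $q$ given columns means to put $2\delta$ in successive columns, followed by the remainder if there is one. This creates $\lceil w/(2\delta)\rceil$ non-zero entries.

*Proof of Theorem 2.*

**Proof of (a).** Let the first $2q$ rows of $A$ and $A'$ form the identity matrix. Add one row, spreading mass one over the first $q$ columns for $A$ and over the last $q$ for $A'$. Let $A''$ be the identity matrix of size $2q+1$. All three are $s$-sparse and belong to $\mathcal A(2,2)$. Their off-diagonal extremal correlations lie in $[0,2\delta]$, so they are pairwise confusable.

The matrix $A''$ has one more factor than $A$. A partition that is correct for $A$ or $A'$ puts the last variable with exactly one other variable. That variable must be among the first $q$ for $A$, and among the next $q$ for $A'$.

**Proof of (b).** Let $w\in\mathbb R^s$ be the stated row, and let $e_1,\dots,e_s$ be the unit vectors. Give $A$ the rows $e_1,e_2,\dots,e_s,w$, and obtain $A'$ by exchanging the first and last rows. The extremal correlation between the exchanged variables is unchanged. The others change by at most $2\delta$.

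With the columns in their given order, the first rows are at distance at least $2(s-1)\delta$. Any other order moves some column $a\ge2$, which gives distance $\sqrt2$ in row $a$. Hence $L_2(A,A')\ge2(s-1)\delta$, and the triangle inequality concludes.

**Proof of (c).** Take $K=2+2(s-2)$, and let the first $K$ rows of $A$ and $A'$ form the identity matrix. Add a row whose first two entries are $1/2-(s-2)\delta>2\delta$. Split the other columns into two groups of size $s-2$. Put $2\delta$ on the first group for $A$ and on the second for $A'$.

Both matrices satisfy (SSC), and they are confusable by (6). As in (b), the given column order is optimal. Thus $L_2(A,A')=2\delta\sqrt{2(s-2)}$, which proves the first claim.

Suppose that $\hat A$ has unit row sums and no false positives for either matrix. Its first $K$ rows fix the labelling of its columns. Its last row must then be supported on the first two columns. The errors in these two entries sum to $2(s-2)\delta$, so the loss is at least $\sqrt2\,(s-2)\delta$. ∎

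## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 3

Under (WSC), Theorem 1 applies and $\hat K=K$.

If $i\in I_a$, then $H_i$ retains the pure variables of the other factors. By (4), $\vartheta(H_i)\ge K-1$, so $i\in R$. If instead $i\in Q_a\cap Q_b$ with $a\ne b$, then $H_i$ contains no vertex of $Q_a\cup Q_b$. It is covered by $K-2$ cliques, so $\vartheta(H_i)\le K-2$ and $i\notin R$.

The sets $R_a=R\cap Q_a$ therefore partition $R$, and $I_a\subseteq R_a$. A row $i\in R_a$ has only one entry above $2\delta$, so (WSC) gives $A_{ia}>4\delta$.

For $i,j\in R_a$, (6) now yields $\hat\chi(i,j)>3\delta$. Thus $S_i\supseteq R_a$. If $i\in I_a$ and $j\in S_i$, then $A_{ja}>2\delta$, so $S_i=R_a$. The minimal sets in step (c) are consequently $R_1,\dots,R_K$.

Let $m_a=\min_{i\in R_a}A_{ia}>4\delta$. Apply (6), using a pure variable for the upper bound, to obtain
$$(A_{ja}\wedge m_a)-2\delta\ \le\ \hat A_{ja}\ \le\ A_{ja}.\tag{7}$$
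This proves (a).

For (b), note that $m_a\ge m_*:=(1-2(s-1)\delta)_+$. By (7),
$$0\le A_{ja}-\hat A_{ja}\le2\delta\,\mathbb 1_{\{A_{ja}>0\}}+(A_{ja}-m_*)_+.$$
As a vector indexed by $a$, the first term has Euclidean norm at most $2\sqrt s\,\delta$. By Condition (i), the second sums to at most $1-m_*\le2(s-1)\delta$.

Under (SSC), every non-pure variable lies in two of the $Q_a$ and is excluded from $R$. Hence $R_a=I_a$ and $m_a=1$, and (7) gives (c). ∎

### B.2 Proof of Theorem 4

We encode a formula in a matrix $\widehat{\mathcal X}$ that is compatible with two different sets of pure variables. A partition that is correct for both will reveal a satisfying assignment. Representing a truth value by a perfect matching of an even cycle is borrowed from the classical reduction to three-dimensional matching (Garey and Johnson, 1979).

**The indices.** Let $\varphi$ be a 3-SAT formula with $N$ Boolean variables and a set $C$ of $M$ clauses, each on three distinct variables. We use:

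- one index for each clause;
- six indices $x_0,\dots,x_5$ for each Boolean variable $x$, arranged in this order on a hexagon;
- auxiliary indices: five for each Boolean variable, $q$ for each hexagon vertex, and two further groups of size $q$.

Thus
$$d=M+(11+6q)N+2q.\tag{8}$$
Let $C_x^+$ and $C_x^-$ be the sets of clauses containing $x$ and $\neg x$. Call the edge $\{x_0,x_1\}$ the *port* of $x$, and $\{x_5,x_0\}$ the port of $\neg x$. If $e$ is the port of a literal, let $T_e$ consist of the two ends of $e$ and the clauses containing that literal. For the other hexagon edges, let $T_e=e$.

**The observed matrix.** Let $B$ have the following columns:

- $\delta\mathbf 1_{[d]}$ and $(1-19\delta)\mathbf 1_C$;
- $2\delta\mathbf 1_{T_e}$ for each hexagon edge $e$;
- $2\delta\mathbf 1_{C_x^+}$, $2\delta\mathbf 1_{C_x^-}$ and $2\delta\mathbf 1_{C_x^+\cup C_x^-}$ for each $x$;
- for each non-clause index, one column supported on that index which brings its row sum to one.

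Clause rows also sum to one, since each literal contributes $6\delta$. Set $\widehat{\mathcal X}=\mathcal X(B)$, which is computable from $\varphi$ in polynomial time. For distinct indices that are not both clauses,
$$\hat\chi(i,j)=\begin{cases}3\delta&\text{if }i,j\in T_e\text{ for some }e,\\ \delta&\text{otherwise.}\end{cases}\tag{9}$$
For distinct clauses sharing $n_+$ variables with equal signs and $n_-$ with opposite signs,
$$\hat\chi(c,c')=1-18\delta+6\delta n_++2\delta n_-.\tag{10}$$

**Two loading matrices.** Suppose that $\varphi$ is satisfiable, and fix a satisfying assignment. In each hexagon, select the perfect matching that contains the port of the true literal. Write $C_x^{\rm t}$ and $C_x^{\rm f}$ for the clauses containing the true and the false literal of $x$.

For $p\in\{0,1\}$, the pure variables of $A^{(p)}$ are the auxiliary indices and the hexagon vertices with subscript of parity $p$. Each has its own factor, which we name after it. The resulting number $K$ depends neither on $p$ nor on the assignment. The other rows are defined by three rules, with all unspecified entries zero.

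1. Let $v$ be a pure hexagon vertex, $e$ its selected edge and $e'$ its other edge. The factor $v$ has loading $4\delta$ on $T_e\setminus\{v\}$ and $2\delta$ on $T_{e'}\setminus\{v\}$. These two sets are disjoint.
2. For $p=0$, the first three auxiliary factors of $x$ have loading $2\delta$ on $C_x^{\rm t}$, $C_x^{\rm f}$ and $C_x^{\rm f}$, respectively. For $p=1$, its last two have loading $2\delta$ on $C_x^{\rm t}\cup C_x^{\rm f}$ and $C_x^{\rm f}$, respectively.
3. Each non-pure hexagon vertex spreads mass $1-6\delta$ over its own $q$ auxiliary factors. All clauses spread mass $1-18\delta$ in the same way over one of the two further groups: the first if $p=0$, and the second if $p=1$.

No non-auxiliary index loads on the same auxiliary factor in both matrices.

**Lemma 2.** *Both matrices $A^{(p)}$ belong to $\mathcal A(4,2)$, are $(q-1)$-sparse, and satisfy (2).*

*Proof.* A non-pure hexagon vertex receives $4\delta$ and $2\delta$ from rule 1, and $q-3$ further entries from rule 3.

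Under rules 1 and 2, a clause receives $(4\delta,2\delta)$ for each true literal and $(2\delta,2\delta,2\delta)$ for each false literal. At least one literal is true. This gives at most eight entries, with total $18\delta$, and at least one of them equals $4\delta$. Rule 3 adds $q-9$ entries. The claims on row sums, signal and sparsity follow.

To check (2), we distinguish four cases for a pair of distinct indices.

*One index is auxiliary.* It is pure, and all other loadings on its factor lie in $[0,2\delta]$. So $\chi\in[0,2\delta]$, while $\hat\chi=\delta$.

*One index is a pure hexagon vertex.* By (6) and rule 1, $\chi\in\{2\delta,4\delta\}$ if the pair lies in some $T_e$, and $\chi=0$ otherwise. This is within $\delta$ of (9).

*Both indices are non-pure, and one is a hexagon vertex $w$.* Call the other index $j$. The only factors they can share are the two hexagon neighbours of $w$. They share at most one of these, because a hexagon has no four-cycle and a clause loads on at most one factor per hexagon. Hence $\chi(w,j)\in\{0,2\delta,4\delta\}$.

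If $w,j\in T_e$ for some $e$, both load on the pure end of $e$, so $\chi(w,j)\ge2\delta$. If they lie in no common $T_e$, they cannot both have loading $4\delta$ on the same factor, so $\chi(w,j)\le2\delta$. In either case the value is within $\delta$ of (9).

*Both indices are clauses.* Rule 3 contributes $1-18\delta$. For either $p$, rules 1 and 2 together contribute $6\delta$ for each shared variable with equal signs, and $2\delta$ for each with opposite signs. This is exactly (10). ∎

**Decoding.** Given any partition, declare $x$ true if and only if $x_0$ and $x_1$ lie in the same block.

**Lemma 3.** *Let a clause $c$ be well placed for both $A^{(0)}$ and $A^{(1)}$. Then at least one of the following holds.*

1. *The decoded assignment satisfies $c$.*
2. *The block of $c$ contains exactly two hexagon vertices. One is $x_0$, the other belongs to the hexagon of some $y\ne x$, and both $x$ and $y$ occur in $c$.*

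*A partition that is correct for both matrices decodes to a satisfying assignment.*

*Proof.* If the block contained an auxiliary index, that index would be its only pure variable in both models. The clause would load on the corresponding factor in both, which the construction excludes.

The block therefore contains exactly one even and one odd hexagon vertex. The clause loads on the first in $A^{(0)}$ and on the second in $A^{(1)}$. So the even vertex is $x_0$ and the odd one is $y_1$ or $y_5$, where $x$ and $y$ occur in $c$.

Suppose that $x=y$. If the odd vertex is $x_1$, then $c\in C_x^+$ and $x$ is declared true. If it is $x_5$, then $c\in C_x^-$ and $x_1$ lies outside the block, so $x$ is declared false. In both cases $c$ is satisfied.

If $x\ne y$, the second alternative holds. The odd vertex does not load on $x_0$ in $A^{(0)}$, so the partition is not correct for $A^{(0)}$. This proves the last claim. ∎

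In each reduction below, we stop the algorithm at its time bound and evaluate the decoded assignment directly. Negative instances are therefore never accepted.

**Proof of (a).** If $\varphi$ is satisfiable, Lemma 2 shows that the output on $(\widehat{\mathcal X},K)$ must be correct for both matrices. By Lemma 3, it yields a satisfying assignment.

**Proof of (b).** Let $t$ be the dimension in (8), and form the block-diagonal matrix with $t$ copies of $B$. The dimension is now $d=t^2$. If $\varphi$ is satisfiable, choosing a parity in each copy gives $2^t$ block-diagonal loading matrices, all compatible with the same input.

A correct partition has each block inside one copy, and restricts to a correct partition of every copy. If an output is correct for two parity vectors, Lemma 3 gives a satisfying assignment in a copy where they differ. Averaging the success probability over the parity vectors, we obtain
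$$\mathbb P\{\text{some copy yields a satisfying assignment}\}\ \ge\ t^{-2\kappa}-2^{-t}.$$
Polynomially many repetitions place 3-SAT in RP.

**Proof of (c).** We use the theorem of Håstad (2001): for every $\varepsilon'>0$, it is NP-hard to distinguish satisfiable formulas of the above form from those in which no assignment satisfies more than a fraction $7/8+\varepsilon'$ of the clauses.

Replace each Boolean variable by $r$ copies, and each clause by the $r^3$ clauses obtained by choosing copies of its variables. This preserves the largest satisfiable fraction. Indeed, an assignment of the old formula can be copied. Conversely, from an assignment of the new formula, choosing one copy of each variable at random gives the same fraction in expectation.

The new formula has $Nr$ variables and $Mr^3$ clauses. Any two of its variables occur together in at most $Mr$ clauses. Apply the construction to it, and suppose that it is satisfiable.

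At most $Nr$ blocks fall under the second alternative of Lemma 3, and each accounts for at most $Mr$ clauses. The fraction $f$ of clauses satisfied by the decoded assignment thus obeys
$$f\ \ge\ 1-\frac{d}{Mr^3}\Big(\mathrm{err}(\mathcal C,A^{(0)})+\mathrm{err}(\mathcal C,A^{(1)})\Big)-\frac Nr.$$
Take $r$ to be a sufficiently large multiple of $N$, the multiple depending only on $\varepsilon$ and $\delta$. By (8), $d/(Mr^3)$ is then as close to one as we wish, and $\mathbb Ef\ge7/8+\varepsilon$. Since $f\le1$, we have $f>7/8+\varepsilon/2$ with probability at least $\varepsilon/2$. Håstad's theorem gives $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Corollary 1.* The first row of the table follows from Theorem 3 and the remarks after (WSC).

In the second row, Theorem 1 shows that the task is possible. For the sparsity column, this uses the fact that each row has an entry of at least $1/s$. Hardness in the signal column follows from Theorem 4 and the inclusion $\mathcal A(4,2)\subseteq\mathcal A(\mu,\eta)$. For the sparsity column, apply Theorem 4 at the error level $1/(2s+2)\le1/20$. Its instances are $s$-sparse and satisfy (2) for every larger $\delta$.

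The third row follows from Theorem 2(a), applied at the error level $1/(2s)$ in the sparsity column. ∎

### B.3 Proof of Theorem 5

Let $B$ be non-negative with unit row sums, and suppose that $\mathcal X(B)$ is entrywise within $\delta$ of $\mathcal X(A)$. With independent unit Fréchet variables $Z_a$ and $Z'_b$, and with $\lambda\ge1$, define
$$Y_j=\max_aA_{ja}Z_a,\qquad E_j=\lambda\Big(\max_bB_{jb}Z'_b\Big)^{1/2},\qquad X_j=Y_j\vee E_j.$$

**Lemma 4.** *Independent copies of $\mathbf X$ form a process in $\mathcal P(A,\delta)$. The laws of $n$ independent copies of $\mathbf X$ and of $\mathbf E$ are within $nd/\lambda$ in total variation.*

*Proof.* With componentwise operations, the distribution function of $\mathbf X$ is
$$F(\mathbf x)=\exp\{-L_A(1/\mathbf x)-L_B(\lambda^2/\mathbf x^2)\}.$$
Its margins are continuous and identical. Both $L_A(\mathbf z)$ and $L_B(\mathbf z)$ are at most $\sum_jz_j$, so every $F^m$ is positive quadrant dependent. Moreover, $F^m(m\mathbf x)\to\exp\{-L_A(1/\mathbf x)\}$.

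Fix $i\ne j$, and let $\chi_A$ and $\chi_B$ be the corresponding entries of $\mathcal X(A)$ and $\mathcal X(B)$. For $u=\exp\{-m/x-m\lambda^2/x^2\}$,
$$C_m^{(i,j)}(u,u)=\exp\{-(2-\chi_A)m/x-(2-\chi_B)m\lambda^2/x^2\}.$$
This lies between $u^{2-\chi_A}$ and $u^{2-\chi_B}$. By (5), $\chi_m(i,j)$ lies between $\chi_A$ and $\chi_B$, so $d_m\le\delta$.

Finally, $\mathbb P(Y_j>E_j)\le\mathbb E(1/E_j)=\Gamma(3/2)/\lambda\le1/\lambda$. A union bound over coordinates and observations gives the last claim. ∎

For part (a), take $B=(A/2\ \ A'/2)$, so that $\mathcal X(B)$ is the average of $\mathcal X(A)$ and $\mathcal X(A')$. Apply Lemma 4 to $A$ and to $A'$ with the same $\lambda\ge2nd/\gamma$.

For part (b), use the matrices $B$ of Section B.2, which do not depend on the satisfying assignment or on the parities. Let $\gamma$ be an inverse polynomial in $d$, and take $\lambda=\lceil nd/\gamma\rceil$. The reduction gives the estimator $n$ simulated copies of $\mathbf E$.

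The required digits can be generated in polynomial time, with failure probability at most $\gamma$. To do so, draw the uniform variables underlying the $Z'_b$ to polynomially many digits. They determine the required digits unless one of them is very close to $0$ or $1$, or some $E_j$ is very close to a rounding boundary. The latter event has small probability because $E_j$ has a bounded density.

By Lemma 4, the simulated input is within $2\gamma$ in total variation of a valid input for every loading matrix used in the reduction. Success probabilities and expected errors therefore change by at most $2\gamma$. Taking $\gamma=d^{-\kappa}/4$ or $\gamma=\varepsilon/4$, respectively, the proofs of Theorem 4(b) and (c) apply. ∎
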